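# Finding Second-Order Stationary Points with Empirical Sample Size Tests: Tight Iteration Complexity and a Noise-Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for second-order adaptive sampling methods usually rest on conditions that involve the true derivatives, whereas implementations choose sample sizes by tests computed from the samples. We determine what such tests can achieve on nonconvex problems with Lipschitz Hessians. Samples are unbiased, the Hessian noise has bounded variance, and the gradient noise has a bounded $p$th moment, $1<p\le 3$. We give a trust-region method that starts with $2\varphi$ gradient samples per iteration and doubles a batch only when its two halves disagree. Given a bound on the Hessian Lipschitz constant and no information about the noise, it finds an $(\epsilon,\sqrt\epsilon)$-second-order stationary point, in expectation, in $\mathcal O(\epsilon^{-3/2}+\varphi^{-1}\epsilon^{-p/(p-1)})$ iterations. This is optimal among methods that query one new point per iteration and keep batches of order $\varphi$ on noiseless problems. Thus, starting from a constant batch size, tests can guarantee the deterministic rate with three moments and not with fewer. For $p=2$, if a sample can be evaluated at two points, a multilevel variant that knows no problem constant needs $\mathcal O(\epsilon^{-3/2})$ iterations. With constant probability it uses $\tilde{\mathcal O}(\epsilon^{-7/2})$ samples. This drops automatically to $\tilde{\mathcal O}(\epsilon^{-3})$ if the sample gradients are mean-square Lipschitz, and to $\tilde{\mathcal O}(\epsilon^{-2})$ if there is no noise.

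## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E_\xi[F(x,\xi)],\tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and its derivatives are available only through unbiased samples. We seek points that satisfy

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt\epsilon\,I.\tag{1.2}$$

With exact derivatives and a Lipschitz Hessian, cubic regularization finds such a point in $\mathcal O(\epsilon^{-3/2})$ iterations [22], and this order is optimal [9]. We ask whether the same can be done when the noise is unknown and the sample sizes must be inferred from the samples.

The theory of stochastic second-order methods generally takes the accuracy of the estimates as given. Some analyses postulate accuracy in expectation or with a prescribed probability [5, 6, 10, 21]. Others compute sample sizes from known noise bounds. The latter route gives $\mathcal O(\epsilon^{-3/2})$ iterations with $\tilde{\mathcal O}(\epsilon^{-7/2})$ samples [25], or with $\tilde{\mathcal O}(\epsilon^{-3})$ samples if variance reduction is used [27]. Upper and lower bounds on the sample complexity in related oracle models appear in [1, 2, 11].

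Implementations proceed differently. Following [7, 8], they enlarge the batch when an empirical measure of the noise is too large. The two approaches appear side by side in the work of Berahas, Bollapragada and Dong [5], which is our starting point. They prove an $\mathcal O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iteration bound, for gradient and curvature tolerances $\epsilon_g$ and $\epsilon_H$, for a negative curvature method under conditions involving the true gradient and Hessian. They then propose a practical method whose gradient and Hessian batches are set by sample variance tests, and this method is not covered by their analysis. There is a statistical obstacle to covering it. Under moment assumptions alone, no test can certify the accuracy of one sample mean, because unseen rare outcomes may carry the expectation [4].

The closest guarantee known to us is that of Ha, Shashaani and Tran-Dinh [15], whose trust-region method samples function values and gradients using empirical variances, as in [23]. For subexponential noise and sufficiently small $\epsilon$, it reaches first-order stationarity in $\tilde{\mathcal O}(\epsilon^{-3/2})$ iterations. It uses $\tilde{\mathcal O}(\epsilon^{-9/2})$ samples, or $\tilde{\mathcal O}(\epsilon^{-7/2})$ under further assumptions. Sample-driven batch sizes for first-order methods are studied in [16, 19], and first-order variance reduction methods that adapt to unknown constants in [17, 18]. We are not aware of an earlier method that reaches (1.2) at the optimal iteration rate with batches controlled by empirical tests under moment assumptions alone.

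Our approach is to control the total error of a run instead of the error of each estimate. The mean error of an estimate is at most the mean disagreement between its two halves. A test bounds this disagreement when it passes. Each failure doubles the batch, which limits what all failures together can contribute. A trust region makes the estimation errors enter linearly, with weights fixed before sampling, so these first-moment bounds suffice. Two ingredients are borrowed: the analysis of trust-region steps through their multipliers [12, 24], and the binary tree form [3] of recursive variance reduction [14].

Section 2 presents the test. Section 3 combines it with a trust-region method and proves matching upper and lower bounds. Section 4 treats the multilevel variant, and Section 5 closes with remarks.

### 1.1 Contributions

Throughout, $f$ is bounded below with a Lipschitz Hessian, the samples are unbiased, and the Hessian noise has bounded variance.

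1. We give a sample size test, valid in any norm, whose total error over a run is bounded without knowledge of the noise. With probability $1-\delta$, its batch size over $K$ calls is at most the larger of its initial value and twice what one would choose, knowing the distribution, for a tolerance smaller by a factor $\mathcal O(\log(2K)/\delta)$.

2. For gradient noise with $p\in(1,3]$ moments, we show that the iteration complexity of second-order adaptive sampling is
$$\Theta\big(\epsilon^{-3/2}+\varphi^{-1}\epsilon^{-p/(p-1)}\big).$$
This holds for methods that query one new point per iteration and use at most $2\varphi$ gradient samples per iteration on noiseless problems. Our method needs a bound on the Hessian Lipschitz constant, but neither $p$ nor the noise levels. Under bounded variance, a constant initial batch gives only $\Theta(\epsilon^{-2})$, and $\varphi$ of order $\epsilon^{-1/2}$ is necessary and sufficient for the optimal rate.

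3. For bounded gradient variance and samples that can be evaluated at two points, we give a method that needs only an iteration budget. It has the optimal iteration rate. With constant probability, its sample cost has the exponent of the tuned methods [25] and [27] in their respective regimes, although it is not told which regime holds.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $\chi(x):=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$. A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ and $\mathbb E\chi(\hat x)\le\sqrt\epsilon$. By Markov's inequality, it then satisfies (1.2), with both tolerances multiplied by four, with probability at least $1/2$.

For a random sequence $(X_k)$ and a horizon $K$, let
$$\langle X\rangle:=\frac1K\sum_{k=0}^{K-1}\mathbb E X_k .$$
This is an expectation over a product space, so the inequalities of Hölder, Jensen and Minkowski apply to it. The letter $C$ denotes absolute constants. The notation $\mathcal O(\cdot)$ hides fixed problem and algorithm constants other than $\varphi$, and $\tilde{\mathcal O}(\cdot)$ also hides logarithms.

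## 2 Adaptive Sampling Strategy

We first study the test in isolation, since it is used for gradients, Hessians and gradient differences.

### 2.1 Setting and Algorithm

Let $\mathcal P$ be a family of distributions with finite means on a finite-dimensional normed space. Let $(\mathcal F_k)$ be a filtration and $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. At call $k=0,1,\dots$, the caller supplies a tolerance $\tau_k>0$ and sampling access to some $P_k\in\mathcal P$ with mean $m_k$. Both $\tau_k$ and $P_k$ are $\mathcal F_k$-measurable. The samples of call $k$ are independent given $\mathcal F_k$ and are $\mathcal F_{k+1}$-measurable.

**Algorithm 1 (Split-Sample Test).** *Input:* an integer $\varphi\ge1$. Set $b_0=\varphi$. At call $k$:

1. Draw $2b_k$ samples from $P_k$. Let $Z_k$ and $Z_k'$ be the averages of the two halves, and set $D_k=\|Z_k-Z_k'\|$.
2. Let $I_k$ be the set of earlier calls $j$ that passed and had $\tau_j=\tau_k$. Call $k$ *passes* if
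$$D_k+\sum_{j\in I_k}D_j\le(|I_k|+1)\,\tau_k ,$$
and *fails* otherwise.
3. Set $b_{k+1}=b_k$ if the call passes, and $b_{k+1}=2b_k$ if it fails.
4. In either case, return $\hat m_k=(Z_k+Z_k')/2$.

**Remark 2.1.** As in [5], no estimate is discarded, and a test affects only later batches. Unlike the tests in [5], unused tolerance is carried forward, so an isolated outlier need not enlarge the batch. By construction, at all times and for every value $\tau$,

$$\sum_{j\text{ passed},\ \tau_j=\tau}D_j\le\tau\cdot\#\{j\text{ passed}:\tau_j=\tau\}.\tag{2.1}$$

### 2.2 Accuracy and Sample Size Results

Define
$$q_k:=\mathbb P(\text{call }k\text{ fails}\mid\mathcal F_k),\qquad h_k:=\mathbb E_k\big[D_k\mathbf 1\{\text{call }k\text{ fails}\}\big].$$
The first lemma shows that $h_k$ accounts for all the error in excess of the tolerance.

**Lemma 2.2.** *For every nonnegative function $w$ and every $K\ge1$,*
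$$\big\langle w(\tau)\|\hat m-m\|\big\rangle\le\big\langle w(\tau)(\tau+h)\big\rangle .$$

*Proof.* Given $\mathcal F_k$, the averages $Z_k$ and $Z_k'$ are independent and identically distributed with mean $m_k$. By the triangle inequality and Jensen's inequality applied to $Z_k'$,
$$\mathbb E_k\|\hat m_k-m_k\|\le\mathbb E_k\|Z_k-m_k\|\le\mathbb E_kD_k=\mathbb E_k[D_k\mathbf 1\{\text{pass}\}]+h_k .\tag{2.2}$$
Multiply by the $\mathcal F_k$-measurable weight $w(\tau_k)$, sum over $k<K$, and take expectations. Grouping the calls by tolerance, (2.1) gives $\sum_kw(\tau_k)D_k\mathbf 1\{\text{pass}\}\le\sum_kw(\tau_k)\tau_k$. ∎

The next lemma bounds $h_k$ on average. Its bounds decrease with the number of calls, even if the batch never grows.

**Lemma 2.3.** *Let $K\ge1$.*

*(a) Suppose that for all $P\in\mathcal P$ and $b\ge1$, the average of $b$ independent samples has mean squared error at most $\sigma^2/b$. Then*
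$$\langle h\rangle\le3\sigma(K\varphi)^{-1/2}\quad\text{and}\quad\langle h^3\rangle^{1/3}\le3\sigma K^{-1/3}.$$

*(b) Suppose that the norm is Euclidean and that every $P\in\mathcal P$ has $p$th central moment at most $\sigma^p$, where $p\in(1,3]$. Then*
$$\langle h^{3/2}\rangle^{2/3}\le7\sigma\big((K\varphi)^{-(p-1)/p}+K^{-2/3}\big).$$

*Proof.* At most one call fails at each batch size $2^i\varphi$. Hence, for $a>0$,
$$\mathbb E\sum_kq_kb_k^{-a}=\mathbb E\sum_{k\text{ fails}}b_k^{-a}\le\frac{\varphi^{-a}}{1-2^{-a}} .$$
In particular,
$$\langle q/b\rangle\le\frac2{K\varphi}\quad\text{and}\quad\langle qb^{-3/4}\rangle\le\frac{5}{2K}.\tag{2.3}$$

(a) We have $\mathbb E_kD_k^2\le4\sigma^2/b_k$, so the Cauchy–Schwarz inequality gives $h_k\le2\sigma(q_k/b_k)^{1/2}$. The first claim follows from Jensen's inequality and (2.3). Since $q_k/b_k\le1$, we also have $\langle h^3\rangle\le8\sigma^3\langle q/b\rangle\le16\sigma^3/K$.

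(b) Condition on $\mathcal F_k$ and drop the index. We may assume $q>0$ and $\sigma>0$. Pairing the two halves gives $D=\|b^{-1}\sum_{i\le b}Y_i\|$, where the $Y_i$ are independent, identically distributed and symmetric, and $\mathbb E\|Y_i\|^p\le s^p$ with $s=2\sigma$. We claim that
$$h\le4\sigma(q/b)^{1-1/p}+3\sigma q^{3/4}b^{-1/2}.\tag{2.4}$$

Let $p\le2$. Inserting independent random signs and averaging over them gives
$$\mathbb E\Big\|\sum_iY_i\Big\|^p\le\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{p/2}\le bs^p.\tag{2.5}$$
Hölder's inequality then yields $h\le s(q/b)^{1-1/p}$.

Let $p>2$. Set $T=s(b/q)^{1/p}$ and $U_i=Y_i\mathbf 1\{\|Y_i\|\le T\}$. Then $\mathbb E\|Y_i-U_i\|\le s^pT^{1-p}=s(q/b)^{1-1/p}$. The $U_i$ are symmetric, so
$$\mathbb E\Big\|\sum_iU_i\Big\|^4=\mathbb E\Big(\sum_i\|U_i\|^2\Big)^2+4\sum_{i<j}\mathbb E(U_i^{\mathsf T}U_j)^2\le3b^2s^4+bs^pT^{4-p}.$$
Applying Hölder's inequality to the truncated part,
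$$h\le s(q/b)^{1-1/p}+q^{3/4}\big(3^{1/4}sb^{-1/2}+s^{p/4}T^{1-p/4}b^{-3/4}\big).$$
By the choice of $T$, the right-hand side equals $2s(q/b)^{1-1/p}+3^{1/4}sq^{3/4}b^{-1/2}$. This proves (2.4).

Since $p\le3$, the exponent $\frac32(1-\frac1p)$ is at most one. Minkowski's and Jensen's inequalities, together with $q^{9/8}\le q$, give
$$\langle h^{3/2}\rangle^{2/3}\le4\sigma\langle q/b\rangle^{1-1/p}+3\sigma\langle qb^{-3/4}\rangle^{2/3}.$$
The result follows from (2.3). ∎

To assess the cost of the test, let $b^*(t)$ be the least $b$ such that, for every $P\in\mathcal P$, the average of $b$ samples has mean error at most $t$. This is the batch size one would choose if $\mathcal P$ were known. The mean error is nonincreasing in $b$, because an average of $b+1$ samples is the mean of its leave-one-out averages.

**Lemma 2.4.** *Let $\tau>0$, $\delta\in(0,1)$ and $K\ge1$. Suppose that every tolerance has the form $2^i\tau$ with $i\in\mathbb Z$. With probability at least $1-\delta$, every $k\le K$ with $\tau_0,\dots,\tau_{k-1}\ge\tau$ satisfies*
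$$b_k\le\max\Big\{\varphi,\ 2b^*\Big(\frac{\delta\tau}{4(1+\ln K)}\Big)\Big\}.$$

*Proof.* Let $t=\delta\tau/(4(1+\ln K))$, and assume $b^*(t)<\infty$. Let $b$ be the least number of the form $2^i\varphi$, $i\ge0$, with $b\ge b^*(t)$. Then $b\le\max\{\varphi,2b^*(t)\}$. The conclusion can be violated only if some call $j<K$ with $b_j=b$ and $\tau_j\ge\tau$ fails.

Fix $\tau'\in\{\tau,2\tau,4\tau,\dots\}$. Let $j_1<j_2<\cdots$ be the calls before $K$ with batch size $b$ and tolerance $\tau'$, and put $W=\sum_iD_{j_i}/i$. The event $\{j_i=j\}$ belongs to $\mathcal F_j$, and $\mathbb E_jD_j\le2t$ on it. Hence $\mathbb EW\le2t(1+\ln K)$.

Suppose that call $j_l$ fails. Then $j_1,\dots,j_{l-1}$ passed, since the batch size was still $b$ at call $j_l$. Subtracting (2.1) for the calls before $j_1$ from the violated test gives $\sum_{i\le l}D_{j_i}>l\tau'$. Therefore $W>\tau'$. By Markov's inequality, this has probability at most $2t(1+\ln K)/\tau'$. Summing over $\tau'$ gives $\delta$. ∎

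## 3 Single-Point Setting

In this section each sample is evaluated at one point. The tolerances are tied to an adaptive trust-region radius.

### 3.1 Assumptions, Conditions, and Algorithm

**Assumption 3.1.** The function $f$ is twice continuously differentiable, $\nabla^2f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta<\infty$.

**Assumption 3.2.** At any $x$, one can draw independent samples $\xi$ and evaluate unbiased estimates $G(x,\xi)$ of $\nabla f(x)$ and symmetric unbiased estimates $H(x,\xi)$ of $\nabla^2f(x)$. There are $p\in(1,3]$ and $\sigma_g,\sigma_H\ge0$ such that, for all $x$ and $b\ge1$,
$$\mathbb E\|G(x,\xi)-\nabla f(x)\|^p\le\sigma_g^p,\qquad\mathbb E\Big\|\frac1b\sum_{i=1}^bH(x,\xi_i)-\nabla^2f(x)\Big\|^2\le\frac{\sigma_H^2}b .$$

The Hessian bound holds with $\sigma_H^2$ equal to a bound on the variance in the Frobenius norm. It also holds with a bound on the variance in the spectral norm, multiplied by a factor polylogarithmic in $n$ [26]. We do not assume that $\nabla f$ is Lipschitz.

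Given estimates $g_k$ and $H_k$, a radius $r_k$ and a parameter $\kappa>0$, the step must satisfy the following condition.

**Condition 3.3.** The step $s_k$ and the scalar $\lambda_k\ge0$ satisfy $\|s_k\|\le r_k$ and
$$g_k^{\mathsf T}s_k+\tfrac12s_k^{\mathsf T}H_ks_k\le-\tfrac12\lambda_kr_k^2+\tfrac16\kappa r_k^3,$$
$$\|g_k+H_ks_k\|\le\lambda_kr_k+\tfrac12\kappa r_k^2,\qquad H_k\succeq-(\lambda_k+\kappa r_k)I .$$

**Remark 3.4.** Condition 3.3 involves only computed quantities. A global solution of the trust-region subproblem and its multiplier satisfy it even without the terms in $\kappa$. Indeed, they obey $(H_k+\lambda_kI)s_k=-g_k$, $H_k+\lambda_kI\succeq0$ and $\lambda_k(r_k-\|s_k\|)=0$ [20]. The model value is then $-\frac12s_k^{\mathsf T}(H_k+\lambda_kI)s_k-\frac12\lambda_kr_k^2$. If $g_k=0$ and $H_k$ has a negative eigenvalue, this solution is a step of length $r_k$ along a direction of most negative curvature.

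**Algorithm 2 (Trust-Region Method with Split-Sample Tests).** *Input:* $x_0$; positive $\kappa,M,R$; a minimum radius $\rho\in\{0\}\cup\{2^{-i}R:i\ge0\}$; an integer $\varphi\ge1$.

Set $r_0=R$. Start one copy of Algorithm 1 for gradients, with input $\varphi$, and one for Hessians, with input $1$. For $k=0,\dots,K-1$:

1. Obtain $g_k$ from samples $G(x_k,\xi)$ with tolerance $\kappa r_k^2$.
2. Obtain $H_k$ from samples $H(x_k,\xi)$ with tolerance $\kappa r_k$.
3. Compute $(s_k,\lambda_k)$ satisfying Condition 3.3, and set $x_{k+1}=x_k+s_k$.
4. If $\lambda_k>Mr_k$, set $r_{k+1}=\min\{2r_k,R\}$. Otherwise set $r_{k+1}=\max\{r_k/2,\rho\}$.

Return $\hat x=x_{k+1}$, with $k$ uniform on $\mathcal K:=\{k<K:r_{k+1}\le r_k\}$.

**Remark 3.5.** The method uses no function values and accepts every step. It uses $K$ only to stop. On a noiseless problem every test passes, so each iteration draws $2\varphi$ gradient samples and two Hessian samples. Since $r_0$ is the largest admissible radius, the radius is never doubled more often than it is halved. Hence $|\mathcal K|\ge K/2$.

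### 3.2 Convergence and Complexity Results

Let $e_k:=\|g_k-\nabla f(x_k)\|$, $E_k:=\|H_k-\nabla^2f(x_k)\|$ and $\Lambda:=L+\kappa$. Let $\mathcal F_k$ be the history before iteration $k$. The first $K$ iterates lie in a fixed ball, so all expectations below are finite.

**Lemma 3.6.** *Under Assumption 3.1 and Condition 3.3,*
$$\lambda_kr_k^2\le2\big(f(x_k)-f(x_{k+1})\big)+2r_ke_k+r_k^2E_k+\tfrac13\Lambda r_k^3,\tag{3.1}$$
$$\|\nabla f(x_{k+1})\|\le\lambda_kr_k+e_k+r_kE_k+\tfrac12\Lambda r_k^2,\tag{3.2}$$
$$\chi(x_{k+1})\le\lambda_k+E_k+\Lambda r_k.\tag{3.3}$$

*Proof.* Taylor's theorem gives
$$f(x_{k+1})-f(x_k)\le g_k^{\mathsf T}s_k+\tfrac12s_k^{\mathsf T}H_ks_k+r_ke_k+\tfrac12r_k^2E_k+\tfrac16Lr_k^3$$
and $\|\nabla f(x_{k+1})-g_k-H_ks_k\|\le e_k+r_kE_k+\frac12Lr_k^2$. Also $\|\nabla^2f(x_{k+1})-H_k\|\le E_k+Lr_k$. Combine these three bounds with the three inequalities of Condition 3.3. ∎

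The main upper bound follows.

**Theorem 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold and that $M\ge8L+72\kappa$. For $K\ge1$, let*
$$\nu:=\rho+\frac{R+(\Delta/M)^{1/3}+(\sigma_g/M)^{1/2}+\sigma_H/M}{K^{1/3}}+\Big(\frac{\sigma_g}{M(K\varphi)^{(p-1)/p}}\Big)^{1/2}.$$
*Then the output of Algorithm 2 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le CM\nu^2\Big(1+\frac\nu R\Big),\qquad\mathbb E\chi(\hat x)\le CM\nu\Big(1+\frac{\nu^2}{R^2}\Big).$$
*If $\rho=0$ and the iteration is continued indefinitely, then almost surely*
$$\liminf_{k\to\infty}\big(\|\nabla f(x_k)\|+\chi(x_k)\big)=0 .$$

*Proof.* Let $h_k^g$ and $h_k^H$ be the quantities $h_k$ for the two copies of Algorithm 1. By Lemma 2.3 and the definition of $\nu$,
$$\langle(h^g)^{3/2}\rangle^{2/3}\le7M\nu^2,\qquad\langle(h^H)^3\rangle^{1/3}\le3M\nu .$$
Put $u:=\langle r^3\rangle^{1/3}$. The radius is a function of either tolerance, so its powers are admissible weights in Lemma 2.2. That lemma and Hölder's inequality give
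$$\langle r^je\rangle\le\kappa u^{j+2}+7M\nu^2u^j\quad(j=0,1),\tag{3.4}$$
$$\langle r^jE\rangle\le\kappa u^{j+1}+3M\nu u^j\quad(j=0,1,2).\tag{3.5}$$

Let $B:=\langle\lambda r^2\rangle$. The assumption on $M$ implies $\Lambda/3+3\kappa\le3M/64$. Averaging (3.1) and using (3.4) and (3.5),
$$B\le\frac{2\Delta}K+\frac{3M}{64}u^3+14M\nu^2u+3M\nu u^2.\tag{3.6}$$

Next we bound $u$ in terms of $B$. If $\lambda_k>Mr_k$, then $r_{k+1}^3\le8\lambda_kr_k^2/M$. Otherwise $r_{k+1}^3\le r_k^3/8+\rho^3$. Summing over $k<K$ and using $r_0=R$,
$$\frac78u^3\le\frac{R^3}K+\rho^3+\frac{8B}M .$$
Insert (3.6) and note that $R^3/K+\rho^3+\Delta/(MK)\le\nu^3$. We obtain
$$\tfrac12u^3\le16\nu^3+112\nu^2u+24\nu u^2 .$$
It follows that $u\le53\nu$. Then (3.6) gives $B\le CM\nu^3$.

For $k\in\mathcal K$, either $\lambda_k\le Mr_k$ or $r_k=R$. In both cases,
$$\lambda_kr_k\le Mr_k^2+\frac{\lambda_kr_k^2}R,\qquad\lambda_k\le Mr_k+\frac{\lambda_kr_k^2}{R^2}.$$
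Substitute these bounds into (3.2) and (3.3), and extend the sums of the nonnegative right-hand sides to all $k<K$. This gives
$$\frac1K\mathbb E\sum_{k\in\mathcal K}\|\nabla f(x_{k+1})\|\le\Big(M+\frac\Lambda2\Big)u^2+\frac BR+\langle e\rangle+\langle rE\rangle\le CM\nu^2\Big(1+\frac\nu R\Big),$$
$$\frac1K\mathbb E\sum_{k\in\mathcal K}\chi(x_{k+1})\le(M+\Lambda)u+\frac B{R^2}+\langle E\rangle\le CM\nu\Big(1+\frac{\nu^2}{R^2}\Big).$$
The bounds on $\hat x$ follow from $|\mathcal K|\ge K/2$.

If $\rho=0$, then $\nu\to0$ as $K\to\infty$. By Fatou's lemma, the lower limit of $K^{-1}\sum_{k\in\mathcal K}(\|\nabla f(x_{k+1})\|+\chi(x_{k+1}))$ is zero almost surely. Since $|\mathcal K|\ge K/2$, the last claim follows. ∎

Together with Lemma 2.4, the theorem bounds both iterations and samples.

**Corollary 3.8.** *Suppose that the hypotheses of Theorem 3.7 hold, and let $\epsilon,\delta\in(0,1)$. There is $c\in(0,R]$, depending only on $M$ and $R$, with the following properties.*

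*(a) If $\rho\le c\sqrt\epsilon$, then $\hat x$ is $\epsilon$-stationary for every $K\ge K_\epsilon$, where*
$$K_\epsilon=\mathcal O\big(\epsilon^{-3/2}+\varphi^{-1}\epsilon^{-p/(p-1)}\big).$$

*(b) Let $\hat p=\min\{p,2\}$. If $\rho\ge c\sqrt\epsilon/2$, then with probability at least $1-\delta$, the numbers of gradient and Hessian samples in $K$ iterations are, respectively,*
$$\mathcal O\Big(K\varphi+K\Big(\frac{\sigma_g\ln(2K)}{\delta\epsilon}\Big)^{\hat p/(\hat p-1)}\Big)\quad\text{and}\quad\mathcal O\Big(K+K\frac{\sigma_H^2\ln^2(2K)}{\delta^2\epsilon}\Big).$$

*Proof.* By Theorem 3.7, $\hat x$ is $\epsilon$-stationary whenever $\nu\le2c\sqrt\epsilon$, provided $c$ is small enough. Requiring the last two terms of $\nu$ to sum to at most $c\sqrt\epsilon$ gives (a).

For (b), inequalities (2.2) and (2.5), the latter with exponent $\hat p$, give $b^*(t)\le\lceil(2\sigma_g/t)^{\hat p/(\hat p-1)}\rceil$ for gradients. Assumption 3.2 gives $b^*(t)\le1+\sigma_H^2/t^2$ for Hessians. Apply Lemma 2.4 to the two copies, with $\tau=\kappa\rho^2$ and $\tau=\kappa\rho$, and with failure probability $\delta/2$ for each. ∎

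**Remark 3.9.** Take $p=2$, $\varphi=\lceil\epsilon^{-1/2}\rceil$ and $\rho\in[c\sqrt\epsilon/2,c\sqrt\epsilon]$. Then $\mathcal O(\epsilon^{-3/2})$ iterations suffice, with $\tilde{\mathcal O}(\epsilon^{-2}+\sigma_g^2\epsilon^{-7/2})$ gradient samples and $\tilde{\mathcal O}(\epsilon^{-3/2}+\sigma_H^2\epsilon^{-5/2})$ Hessian samples for fixed $\delta$. Lemma 2.4 also applies at any larger radius. Until the radius first falls below a given value, the batches are bounded in terms of that value and not of $\epsilon$.

### 3.3 Lower Bound

We now show that the second term of $K_\epsilon$ is unavoidable. The argument is the classical two-point construction for heavy-tailed mean estimation [4, 13], applied to the behavior of a method on a noiseless problem.

**Theorem 3.10.** *Let $p\in(1,3]$, $\sigma>0$ and $n=1$. Consider any randomized method that, started at $x_0$ on the noiseless problem $F(x,\xi)\equiv x^2/2$, uses at most $N\ge1$ samples for function and gradient evaluations before it returns a point. It may evaluate these samples at any number of points, and may evaluate Hessians without limit.*

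*Then there is a problem satisfying Assumptions 3.1 and 3.2 with $L=\sigma_H=0$, $\sigma_g=\sigma$ and $\Delta=(|x_0|+\sigma)^2/2$, on which the returned point satisfies*
$$\mathbb E|f'(\hat x)|\ge\frac\sigma8N^{-(p-1)/p}.$$

*Proof.* Let $\pi=1/(2N)$ and $a=\frac\sigma2\pi^{1-1/p}$. Let $\xi$ be Bernoulli with mean $\pi$, and define
$$F_\pm(x,\xi)=\frac{x^2}2\pm\frac{a\xi x}\pi,\qquad f_\pm(x)=\frac{x^2}2\pm ax .$$
Every sample Hessian equals one, and $f_\pm(x_0)-\inf f_\pm=(x_0\pm a)^2/2\le\Delta$. The $L^p$ norm of the gradient noise is at most $a(\pi^{1/p-1}+1)\le\sigma$.

The first $N$ samples all vanish with probability $(1-\pi)^N\ge1/2$, independently of the internal randomness of the method. On this event, the runs on $F_+$ and $F_-$ coincide with the noiseless run, and return its output $y$. Since $|y+a|+|y-a|\ge2a$, the values of $\mathbb E|f'(\hat x)|$ on the two problems sum to at least $a$. One of them is therefore at least $a/2\ge\frac\sigma8N^{-(p-1)/p}$. ∎

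For the first term we use the theorem of Carmon, Duchi, Hinder and Sidford [9]. It states that any randomized method that receives all exact derivatives at each query point needs $\Omega(\Delta L^{1/2}\epsilon^{-3/2})$ queries to find a point with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1/2$, on some function satisfying Assumption 3.1 in sufficiently high dimension.

**Corollary 3.11.** *Fix $p\in(1,3]$, positive $\Delta,L,\sigma_g$, and $\sigma_H\ge0$, and let the dimension be arbitrary. Consider the methods that query one new point per iteration and, on noiseless problems, use at most $2\varphi$ samples per iteration for function and gradient evaluations. As $\epsilon\to0$, the least number of iterations in which such a method can return an $\epsilon$-stationary point on every problem satisfying Assumptions 3.1 and 3.2 is*
$$\Theta\big(\epsilon^{-3/2}+\varphi^{-1}\epsilon^{-p/(p-1)}\big),$$
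*uniformly in $\varphi\ge1$.*

*Proof.* Algorithm 2 belongs to this class by Remark 3.5, so Corollary 3.8(a) gives the upper bound. The first term of the lower bound follows from [9] and Markov's inequality, since repeated samples at a point of a noiseless problem carry no further information. The second follows from Theorem 3.10 with $N=2K\varphi$, $x_0=0$ and $\sigma=\min\{\sigma_g,\sqrt\Delta\}$. ∎

**Remark 3.12.** For constant $\varphi$ the complexity is $\Theta(\epsilon^{-\max\{3/2,\,p/(p-1)\}})$, so the deterministic rate requires three moments. For $p<3$, it is restored exactly when $\varphi$ is at least of order $\epsilon^{-(3-p)/(2(p-1))}$. The second term of the lower bound applies to every rule that leaves the batch unchanged when the sample variance is zero, including the tests in [5, 8]. Under bounded variance alone, no choice of Newton or negative curvature steps can bring such a rule below $\epsilon^{-2}$ iterations from a constant initial batch.

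## 4 Two-Point Setting

We now allow a sample to be evaluated at two points. Applying Algorithm 1 separately at every time scale yields variance reduction without an epoch length or a smoothness constant. Fixing the radius removes the need to know $L$.

### 4.1 Assumptions and Algorithm

**Assumption 4.1.** Assumption 3.2 holds with $p=2$, and $G(\cdot,\xi)$ can be evaluated at two points for the same $\xi$.

Let $\bar L\in[0,\infty]$ be the least constant such that, for all $x\ne y$,
$$\mathbb E\|G(x,\xi)-G(y,\xi)-\nabla f(x)+\nabla f(y)\|^2\le\bar L^2\|x-y\|^2 .$$
It is finite if the sample gradients are mean-square Lipschitz. We allow $\bar L=\infty$.

Let $K=2^J$ and $\ell=J+1$. For $1\le k<K$, the *level* of $k$ is the largest $j$ such that $2^j$ divides $k$, and the *parent* of $k$ is $k-2^j$. The index $0$ has level $J$. The number of indices of level $j$ is $n_j=2^{J-j-1}$ for $j<J$, and $n_J=1$.

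**Algorithm 3 (Multilevel Method).** *Input:* $x_0$; $K=2^J$; positive $r,\kappa,N$.

For each level $j$, start a copy of Algorithm 1 with input $\varphi_j=\lceil N/n_j\rceil$ and constant tolerance $\kappa r^2/\ell$. Start a Hessian copy with input $1$ and constant tolerance $\kappa r$. For $k=0,\dots,K-1$:

1. If $k=0$, obtain $g_0$ from the copy of level $J$, using samples $G(x_0,\xi)$.
2. If $k>0$, let $k'$ be its parent. Call the copy for the level of $k$ on samples $G(x_k,\xi)-G(x_{k'},\xi)$. Add the result to $g_{k'}$ to obtain $g_k$.
3. Obtain $H_k$ from the Hessian copy, using samples $H(x_k,\xi)$.
4. Compute $(s_k,\lambda_k)$ satisfying Condition 3.3 with $r_k=r$, and set $x_{k+1}=x_k+s_k$.

Return $\hat x$ chosen uniformly from $x_1,\dots,x_K$.

### 4.2 Convergence and Complexity Results

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold. For any inputs, Algorithm 3 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\Gamma r^2$ and $\mathbb E\chi(\hat x)\le\Gamma r$, where*
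$$\Gamma=\frac{2\Delta}{Kr^3}+2L+7\kappa+\frac{18\ell\sigma_g}{r^2\sqrt N}+\frac{6\sigma_H}{r\sqrt K}.$$
*For any $\delta\in(0,1)$, with probability at least $1-\delta$, the numbers of gradient and Hessian evaluations are at most, respectively,*
$$C\Big(\ell N+K+\frac{\ell^6\big(\sigma_g^2+K\sigma_g\min\{\sigma_g,\bar Lr\}\big)}{\delta^2\kappa^2r^4}\Big)\quad\text{and}\quad CK\Big(1+\frac{\ell^4\sigma_H^2}{\delta^2\kappa^2r^2}\Big).$$

*Proof.* An iterate of level $j<J$ is within distance $2^jr$ of its parent. The samples used at that level therefore have variance at most $\sigma_j^2$, where $\sigma_j:=\min\{2\sigma_g,2^j\bar Lr\}$. Set $\sigma_J:=\sigma_g$.

The copy of level $j$ is called $n_j$ times, at deterministic iterations, and $n_j\varphi_j\ge N$. By Lemmas 2.2 and 2.3(a), its expected error, averaged over these calls, is at most $\kappa r^2/\ell+6\sigma_g/\sqrt N$.

The error made at an index $k$ of level $j$ enters exactly the estimates $g_k,\dots,g_{k+2^j-1}$. Since $2^jn_j\le K$, the triangle inequality and a sum over the $\ell$ levels give
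$$\langle e\rangle\le\kappa r^2+\frac{6\ell\sigma_g}{\sqrt N}.$$
The same two lemmas give $\langle E\rangle\le\kappa r+3\sigma_H/\sqrt K$. Averaging (3.1),
$$\langle\lambda\rangle\le\frac{2\Delta}{Kr^2}+\frac{2\langle e\rangle}r+\langle E\rangle+\frac{\Lambda r}3 .$$
Substituting into (3.2) and (3.3), both $r^{-2}\,\mathbb E\|\nabla f(\hat x)\|$ and $r^{-1}\,\mathbb E\chi(\hat x)$ are at most
$$\frac{2\Delta}{Kr^3}+2\Lambda+\frac{3\langle e\rangle}{r^2}+\frac{2\langle E\rangle}r\le\Gamma .$$

For the sample counts, apply Lemma 2.4 to each of the $\ell+1$ copies with failure probability $\delta/(\ell+1)$. Note that $1+\ln K\le\ell$, and put $t=\delta\kappa r^2/(8\ell^3)$. With probability at least $1-\delta$, every batch size at level $j$ is at most $\varphi_j+2+2\sigma_j^2/t^2$, and every Hessian batch size is at most $2+128\ell^4\sigma_H^2/(\delta\kappa r)^2$. This proves the Hessian count.

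A call with batch size $b$ uses at most $4b$ gradient evaluations, and $\sum_jn_j=K$. The gradient count is therefore at most
$$4\ell N+12K+8t^{-2}\sum_jn_j\sigma_j^2 .$$
It remains to bound $S:=\sum_{j<J}2^{-j}\sigma_j^2$, since $\sum_jn_j\sigma_j^2=\sigma_g^2+KS/2$. Clearly $S\le8\sigma_g^2$. If $\bar L<\infty$, split the sum according to whether $2^j\bar Lr\le2\sigma_g$. The two parts are geometric series, and each is at most $4\sigma_g\bar Lr$. Hence $S\le8\sigma_g\min\{\sigma_g,\bar Lr\}$, which completes the proof. ∎

The inputs can be chosen from $K$ alone.

**Corollary 4.3.** *Suppose that Assumptions 3.1 and 4.1 hold. Run Algorithm 3 with $r=K^{-1/3}$, $\kappa=1$ and $N=\ell^2K^{4/3}$. Then*
$$\mathbb E\|\nabla f(\hat x)\|\le\Gamma_0K^{-2/3},\qquad\mathbb E\chi(\hat x)\le\Gamma_0K^{-1/3},$$
*where $\Gamma_0=2\Delta+2L+7+18\sigma_g+6\sigma_H$. In particular, $K=\mathcal O(\epsilon^{-3/2})$ iterations give an $\epsilon$-stationary point. For such $K$ and fixed $\delta\in(0,1)$, the following bounds hold with probability at least $1-\delta$.*

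| Problem | Gradient evaluations | Hessian evaluations |
|---|---|---|
| any | $\tilde{\mathcal O}(\epsilon^{-7/2})$ | $\tilde{\mathcal O}(\epsilon^{-5/2})$ |
| $\bar L<\infty$ | $\tilde{\mathcal O}(\epsilon^{-3})$ | $\tilde{\mathcal O}(\epsilon^{-5/2})$ |
| $\sigma_g=\sigma_H=0$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3/2})$ |

*Proof.* With these inputs $\Gamma\le\Gamma_0$. The two counts in Theorem 4.2 become
$$\tilde{\mathcal O}\big(K^{4/3}+\sigma_g\min\{\sigma_gK^{7/3},\bar LK^2\}\big)\quad\text{and}\quad\mathcal O(K)+\tilde{\mathcal O}(\sigma_H^2K^{5/3}).$$
Take $K$ to be the least power of two with $K^{2/3}\ge\Gamma_0^2/\epsilon$. ∎

**Remark 4.4.**

- The exponents $7/2$ and $3$ are known for methods tuned to the respective regimes [25, 27], and $3$ is the exponent of the lower bounds in [1, 2] for related oracle models. What is new is that one method attains all three rows, at the optimal iteration rate, without being told which row applies. A predetermined batch of order $K^{4/3}$ would also attain the iteration rate, but would spend order $K^{7/3}$ samples on every problem.
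- The gradient count in the last row is optimal up to logarithms. By Theorem 3.10, a method that guarantees accuracy $\epsilon$ under bounded gradient variance must use $\Omega(\epsilon^{-2})$ samples even on the noiseless problem $x^2/2$.
- With $N=K^{3/2}$ instead, both noise terms in $\Gamma$ vanish as $K\to\infty$. The leading constant in the iteration bound is then independent of the noise, and the first two rows are unchanged.

## 5 Final Remarks

An empirical test cannot certify a single derivative estimate, but it can control the total error of a run, and this suffices for second-order stationarity. For unbiased samples with bounded Hessian variance, we obtained the tight iteration complexity as a function of the number of gradient moments and the initial batch size. For bounded variance and two-point access, we also obtained a method that keeps the optimal iteration rate while its sample cost adapts to the unknown noise.

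The results have several limits. Accuracy is guaranteed in expectation, and the sample bounds depend polynomially on $1/\delta$. We count derivative samples, not the linear algebra needed for Condition 3.3 or for the spectral norm in the Hessian test. We have not optimized constants or run experiments. Finally, the upper bounds concern our test and our steps. They do not cover the Newton-CG method of [5], whose Hessian test examines only the search direction.
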